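# Analysis vs Synthesis with Symmetry: Piecewise Polynomial Signal Models on Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotzagiannidis and Davies showed that, on a circulant graph containing the simple cycle, the cosparse analysis model of the graph Laplacian is piecewise linear and the sparse synthesis model is piecewise quadratic, both up to a graph-dependent perturbation. We extend this description to finite connected weighted vertex-transitive graphs and bound the perturbation sharply.

Let the graph have $N$ vertices, valency $k$ and diameter $D$, and put $W=N/(kD)$. If $N\le\varepsilon_0kD^2$, for an absolute constant $\varepsilon_0$, we construct a harmonic circular coordinate in which the Laplacian pseudoinverse is an explicit piecewise quadratic plus a remainder. For unit weights, the remainder has size $O(k^{-1}\log(2+W))$ and decays exponentially over $O(W\sqrt k)$ hops. On all other vertex-transitive graphs, the pseudoinverse itself obeys this bound. Both orders are optimal in the worst case.

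## 1. Introduction

A graph Laplacian $\mathbf L$ gives rise to two signal models. In the *cosparse analysis* model, $\mathbf{Lx}$ has few non-zero entries. In the *sparse synthesis* model, $\mathbf x$ is a combination of few columns of the Moore–Penrose pseudoinverse (MPP) $\mathbf L^\dagger$. Models of these two kinds need not agree unless the operator is invertible [2, 3].

Kotzagiannidis and Davies [1, Thm. 4.1] described the difference on circulant graphs whose generating set contains $1$. Analysis signals are piecewise linear in the vertex label and synthesis signals are piecewise quadratic, in each case perturbed by the inverse of a banded matrix. Their argument needs circulant structure, and their theorem does not bound the perturbation. We remove the first restriction and supply the bound.

**Why Vertex-Transitive Graphs?** A general graph has no preferred variable in which to form polynomials. On a vertex-transitive graph that is long compared with its cross-section, a harmonic map $h$ to a circle provides one. Linear functions of $h$ are locally annihilated by $\mathbf L$, and transitivity makes the Laplacian of $h^2$ constant. These two facts replace the factorization used in [1].

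**Contributions.** Write $a$ for the least edge weight and $\Delta$ for the weighted degree.

1. On every finite connected vertex-transitive graph with $N\le\varepsilon_0kD^2$, analysis signals are piecewise linear and synthesis signals are piecewise quadratic in a harmonic coordinate. The perturbation caused by a unit coefficient at hop distance $d$ is at most
$$\frac{C\log(2+W)}{ak}\exp\Big(-\frac{d}{CW\sqrt{\Delta/a}}\Big),$$
with $C$ absolute. On the remaining vertex-transitive graphs, the entries of $\mathbf L^\dagger$ satisfy this bound with no polynomial term (Thms. 4.1, 4.2).
2. On an unweighted circulant graph with generating set $S$, $\gcd S=1$, bandwidth $M$ and $N\ge54M^2/|S|$, the coordinate is the vertex label. The perturbation then decays over $O(M^2/\sqrt{|S|})$ labels (Cor. 4.1).
3. The amplitude and both decay lengths are of optimal order in the worst case (Prop. 5.1).
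4. For $N\le\varepsilon_0kD^2$, we bound from both sides the distance from a synthesis atom to the analysis signals with $K$ knots (Cor. 5.1).

**Related Work.** The MPP of the simple cycle is given in [4]. In [1], localization of the perturbation is inferred from decay estimates for inverses of banded matrices, such as [5]; we compare with these in Remark 4.2. Recent work gives exact hitting times, and hence Green's functions, on powers of cycles and their products with regular graphs [6]. Uniform hitting time estimates for powers of cycles appear in [7]. These results concern special families.

For general vertex-transitive graphs, Benjamini, Finucane and Tessera [8] proved that graphs of large diameter have tori as scaling limits. Tessera and Tointon developed the quantitative structure theory [9, 10] and bounded the maximal effective resistance [11]. Hitting times are estimated up to constant factors under a Harnack condition in [12]. To our knowledge, a pointwise formula for $\mathbf L^\dagger$ with an exponentially localized remainder has not been obtained in this generality.

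We use one growth theorem of Tessera and Tointon, stated as Thm. 2.1. The circle limit in the proof of Lemma 4.1 is a variant of results in [8], and we do not claim it as new. Harmonic coordinates on periodic and two-ended graphs appear in [13, 14]. Lemma 2.1 is a weighted form of the averaging argument in [15], and Lemma 2.2 follows the volume-based eigenvalue counting of [16]. Our decay proof combines Agmon's exponential weights [17] with the energy approach to Saint-Venant's principle [18].

Sect. 2 collects the prerequisites. Sect. 3 treats the two models on a graph equipped with a circular coordinate, and Sect. 4 contains the main theorems. Sect. 5 covers the model discrepancy and optimality, and Sect. 6 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Vectors and matrices are boldfaced. We write $\bar x$ for the mean of $\mathbf x$, $\mathbf e_v$ for a canonical basis vector and $\mathbf 1$ for the all-ones vector. For $t\in\mathbb R/T\mathbb Z$, $|t|$ is the distance from $t$ to $0$. The letter $C$ denotes absolute constants, which may change between occurrences.

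### 2.2 Graph Theory

Throughout, $G=(V,E)$ is finite, simple and connected, with $N\ge2$ vertices and symmetric weights $A_{uv}$ that are positive exactly on edges. Its Laplacian is
$$(\mathbf Lx)(u)=\sum_vA_{uv}(x(u)-x(v)).$$
We assume that a group $\Gamma$ of weight-preserving automorphisms acts transitively on $V$.

Let $k$ be the number of neighbours of a vertex, $\Delta=\sum_vA_{uv}$, and $a$ the least edge weight. Let $d(u,v)$ be the hop distance, $D$ the diameter, and $\beta(n)$ the size of a ball $B(u,n)$. Put $W=N/(kD)$. Packing unit balls along a longest geodesic shows that $W\ge1/3$.

**Theorem 2.1** (Tessera–Tointon [10]; the case $d=1$ of [11, Thm. 1.12(i)]). *There are absolute constants $\varepsilon_1,C_1>0$ with the following property. If a connected, locally finite vertex-transitive graph satisfies $\beta(n)\le\varepsilon_1n^2\beta(1)$ for some $n\ge1$, then $\beta(m)\le C_1(m/n)\beta(n)$ for all $m\ge n$.*

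Write $|\nabla f|^2(u)=\sum_vA_{uv}(f(u)-f(v))^2$, so that $\sum_u|\nabla f|^2(u)=2\langle\mathbf f,\mathbf{Lf}\rangle$.

**Lemma 2.1.** *Let $n\ge1$ be an integer, let $\psi\ge0$ be a function on $V$, and put $\psi_n(z)=\max_{B(z,n)}\psi$. For every $\mathbf f\in\mathbb R^V$,*
$$\sum_u\frac{\psi(u)}{\beta(n)}\sum_{v\in B(u,n)}(f(u)-f(v))^2\le\frac{n^2}{a}\sum_z\psi_n(z)\,|\nabla f|^2(z).$$

*Proof.* Fix $o\in V$. For $v\in B(o,n)$, take a geodesic $o=z_0,\dots,z_m=v$. For $g\in\Gamma$, Cauchy–Schwarz gives
$$\psi(go)(f(go)-f(gv))^2\le\frac na\sum_{i<m}\psi_n(gz_i)\,|\nabla f|^2(gz_i).$$
Average over $g$ and $v$. Each $gz_i$ is uniform on $V$, and given $g$, the vertex $gv$ is uniform on $B(go,n)$. ∎

**Lemma 2.2.** *Let $\ell\ge1$ be an integer and $0<c_0\le1$. Suppose that $\beta(m)\ge c_0km^2$ for $1\le m\le\ell$. Then the common diagonal entry $\mathcal R$ of $(\mathbf L+a\ell^{-2}\mathbf I)^{-1}$ satisfies $\mathcal R\le C\log(2\ell)/(c_0ak)$, and*
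$$\|\mathbf f\|_\infty^2\le\mathcal R\big(\langle\mathbf f,\mathbf{Lf}\rangle+a\ell^{-2}\|\mathbf f\|_2^2\big)\qquad(\mathbf f\in\mathbb R^V).$$

*Proof.* See Appendix A.

### 2.3 Circulant Graphs

The circulant graph $G_S$ on $\mathbb Z_N$ joins $u$ to $u\pm s$ with weight $d_s>0$ for each $s\in S$. Its bandwidth is $M=\max S<N/2$. The Laplacian $\mathbf L_C$ of the unweighted simple cycle has MPP [4]
$$L_C^\dagger(u,v)=\frac{|u-v|^2-N|u-v|}{2N}+\frac{N^2-1}{12N}.\tag{1}$$
If $1\in S$, then $\mathbf L=\mathbf P\mathbf L_C$ with $\mathbf P$ banded and positive definite, and $\mathbf L^\dagger=\mathbf P^{-1}\mathbf L_C^\dagger$. This identity underlies [1, Thm. 4.1].

## 3. The (Co)sparse Signal Model in a Circular Coordinate

### 3.1 Problem Statement and Context

Fix a cosupport $\Lambda\subset V$. The *analysis subspace* consists of all $\mathbf x$ for which $\mathbf{Lx}$ vanishes on $\Lambda$. The *synthesis subspace* consists of all $\mathbf L^\dagger\mathbf c$ with $\mathbf c$ supported on $\Lambda^\complement$. To describe them by polynomials, we need a substitute for the vertex label.

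**Definition 3.1.** A *winding form* of period $T>0$ is a real antisymmetric function $\omega$ on the oriented edges such that:

- (W1) $\max|\omega|=1$;
- (W2) $\sum_vA_{uv}\omega(u,v)=0$ for every $u$;
- (W3) $\omega(gu,gv)=\epsilon(g)\omega(u,v)$ for every $g\in\Gamma$, where $\epsilon(g)=\pm1$;
- (W4) the sums of $\omega$ along closed walks form the group $T\mathbb Z$.

Its *circular coordinate* is a map $h:V\to\mathbb R/T\mathbb Z$ with $h(v)-h(u)\equiv\omega(u,v)$ on every edge.

The coordinate is unique up to rotation, and $|h(u)-h(v)|\le d(u,v)$. By transitivity,
$$\sigma^2=\sum_vA_{uv}\omega(u,v)^2$$
is independent of $u$, and $a\le\sigma^2\le\Delta$. Define the even, $T$-periodic function
$$Q(t)=\frac{t^2-T|t|}{N\sigma^2}\qquad(-T\le t\le T).\tag{2}$$

**Lemma 3.1.** *Let $\omega$ be a winding form.*

*(i) There are $o\in V$, an element $g\in\Gamma$ with $\epsilon(g)=1$, and a walk of length at most $2$ from $o$ to $go$ whose $\omega$-sum $\tau$ lies in $[1,2]$.*

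*(ii) There is an integer $1\le\ell\le18N/(kT)$ such that*
$$d(u,v)\le2|h(u)-h(v)|+3\ell\qquad(u,v\in V)\tag{3}$$
*and, if $T>2\ell$, also $\beta(m)\ge km^2/72$ for $1\le m\le\ell$.*

*Proof.* See Appendix A.

We call such an $\ell$ a *width* of $\omega$.

### 3.2 The Cosparse Analysis Model

Assume $T>2$. For $s\in\mathbb R/T\mathbb Z$, put
$$q_s(u)=Q(h(u)-s),\qquad\boldsymbol\mu_s=\mathbf{Lq}_s+\tfrac1N\mathbf 1.$$
The next lemma shows that $\boldsymbol\mu_s$ averages over the cross-section of $G$ at $s$.

**Lemma 3.2.** *Let $t_u\in[-T/2,T/2]$ represent $h(u)-s$.*

*(i) $\boldsymbol\mu_s$ is a probability vector supported on $\{u:|t_u|<1\}$, and $\sum_u\mu_s(u)t_u=0$.*

*(ii) $\int\mu_s(u)\,ds=T/N$ for every $u$, the integral being over the circle.*

*(iii) For every $n\ge0$, at most $(2n+2)N/T$ vertices satisfy $|t_u|\le n$.*

*Proof.* (i) Since $|t_u+\omega(u,v)|\le T$, formula (2) and (W2) give
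$$\mu_s(u)=\frac{T}{N\sigma^2}\sum_vA_{uv}\big(|t_u+\omega(u,v)|-|t_u|\big).$$
By (W2) and convexity, this is non-negative and vanishes for $|t_u|\ge1$. The entries sum to $1$ because $\mathbf{Lq}_s\perp\mathbf 1$.

For $0<|t_u|<1$, another use of (W2) gives
$$\mu_s(u)=\frac{2T}{N\sigma^2}\sum_vA_{uv}|t_v|,$$
where $v$ ranges over the neighbours for which $t_u+\omega(u,v)$ has the opposite sign to $t_u$. For these neighbours, $t_v=t_u+\omega(u,v)$. Each such edge therefore contributes a multiple of $t_u|t_v|+t_v|t_u|=0$ to $\sum_u\mu_s(u)t_u$.

(ii) The vector $\int\mathbf q_s\,ds$ is constant, so $\mathbf L$ annihilates it.

(iii) Integrate $\boldsymbol\mu_{s'}$ over $|s'-s|\le n+1$. The total mass is at most $2n+2$, and each vertex with $|t_u|\le n$ receives mass $T/N$. ∎

By symmetry of $\mathbf L$, every signal satisfies
$$\langle\boldsymbol\mu_s,\mathbf x\rangle=\bar x+\sum_v(\mathbf{Lx})(v)\,Q(s-h(v)).\tag{4}$$

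**Proposition 3.1.** *Let $T>2$. For $\mathbf x$ in the analysis subspace, $s\mapsto\langle\boldsymbol\mu_s,\mathbf x\rangle$ is continuous and piecewise linear, with knots in $h(\Lambda^\complement)$.*

*Proof.* Away from $h(\Lambda^\complement)$, the second derivative of (4) is $\frac2{N\sigma^2}\sum_v(\mathbf{Lx})(v)=0$. ∎

Thus cross-sectional averages carry no perturbation at all. It remains to control the signal within each cross-section.

### 3.3 The Sparse Synthesis Model

**Proposition 3.2.** *Let $\omega$ be a winding form with period $T$ and width $\ell\le T/6$. There is $\kappa\in\mathbb R$ such that*
$$L^\dagger(u,v)=Q(h(u)-h(v))+\kappa+R(u,v),\tag{5}$$
*where*
$$|R(u,v)|\le\frac{C\log(2\ell)}{ak}\,e^{-\gamma|h(u)-h(v)|},\qquad\gamma=\frac{\sqrt a}{300\,\sigma\ell}.$$

*Proof.* Fix $v$ and rotate $h$ so that $h(v)=0$. Let $t_u\in[-T/2,T/2]$ represent $h(u)$. Define
$$\kappa=-\bar q_0-\frac1{N\sigma^2}\sum_u\mu_0(u)t_u^2,\qquad\mathbf r=\mathbf L^\dagger\mathbf e_v-\mathbf q_0-\kappa\mathbf 1.$$
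By (W3) and transitivity, $\kappa$ does not depend on $v$. We have $r(u)=R(u,v)$ and
$$\mathbf{Lr}=\mathbf e_v-\boldsymbol\mu_0.\tag{6}$$

*Step 1: the cross-sectional averages of $\mathbf r$ vanish away from $v$.* Let $1\le s\le T-1$. On $[0,T]$, the function $Q$ is a quadratic polynomial with leading coefficient $1/(N\sigma^2)$. Hence (4), (6) and Lemma 3.2(i) give
$$\langle\boldsymbol\mu_s,\mathbf r\rangle=\bar r+Q(s)-\sum_u\mu_0(u)Q(s-t_u)=\bar r-\frac1{N\sigma^2}\sum_u\mu_0(u)t_u^2=0.\tag{7}$$

*Step 2: $\mathbf r$ is controlled by its gradient.* Put
$$\psi(u)=e^{2\gamma|t_u|},\qquad X=\sum_u\psi(u)|\nabla r|^2(u),\qquad Y=\sum_u\psi(u)r(u)^2.$$
Note that $\gamma\ell\le1/300$.

Let $I_u=[t_u+1,t_u+1+\ell]$ if $t_u\ge0$, and $I_u=[t_u-1-\ell,t_u-1]$ otherwise. Since $T\ge6\ell$, this arc avoids $(-1,1)$ modulo $T$. By (7), the probability vector
$$\boldsymbol\pi_u=\frac1\ell\int_{I_u}\boldsymbol\mu_s\,ds$$
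is orthogonal to $\mathbf r$.

Every $y$ in its support satisfies $|h(y)-h(u)|\le\ell+2\le3\ell$, and so lies in $B(u,9\ell)$ by (3). By Lemma 3.2(ii), its entries are at most $T/(N\ell)$. By Lemma 3.2(iii), $\beta(9\ell)\le20\ell N/T$. Jensen's inequality therefore gives
$$r(u)^2\le\sum_y\pi_u(y)(r(u)-r(y))^2\le\frac{20}{\beta(9\ell)}\sum_{y\in B(u,9\ell)}(r(u)-r(y))^2.$$
Apply Lemma 2.1 with $n=9\ell$, using $\psi_{9\ell}\le e^{18\gamma\ell}\psi$. This yields
$$Y\le1620\,e^{18\gamma\ell}\,\frac{\ell^2}aX\le2500\,\frac{\ell^2}aX.\tag{8}$$

*Step 3: the weighted energy.* Summing over ordered pairs,
$$\langle\psi\mathbf r,\mathbf{Lr}\rangle=\frac X2+\frac12\sum_{u,y}A_{uy}(r(u)-r(y))(\psi(u)-\psi(y))\,r(u).$$
On every edge, $|\psi(u)-\psi(y)|\le3\gamma|\omega(u,y)|\psi(u)$. By Cauchy–Schwarz and (8), the last term is in absolute value at most
$$\tfrac32\gamma\sigma\sqrt{XY}\le75\,\gamma\sigma\ell\,a^{-1/2}X=X/4.$$
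Put $f=\sqrt\psi\,r$. Since $\boldsymbol\mu_0$ is supported on $|t_u|<1$, equation (6) gives
$$X\le4\langle\psi\mathbf r,\mathbf e_v-\boldsymbol\mu_0\rangle\le4(1+e^\gamma)\|\mathbf f\|_\infty\le9\|\mathbf f\|_\infty.\tag{9}$$

*Step 4: the pointwise bound.* On every edge,
$$|f(u)-f(y)|\le\sqrt{\psi(y)}\,|r(u)-r(y)|+2\gamma|\omega(u,y)|\,|f(u)|.$$
Thus $\langle\mathbf f,\mathbf{Lf}\rangle\le X+4\gamma^2\sigma^2Y\le2X$. Also, $\|\mathbf f\|_2^2=Y$.

By Lemma 3.1(ii), Lemma 2.2 applies with $c_0=1/72$. Together with (8) and (9), it gives
$$\|\mathbf f\|_\infty^2\le2502\,\mathcal RX\le22518\,\mathcal R\,\|\mathbf f\|_\infty.$$
Hence $\|\mathbf f\|_\infty\le C\log(2\ell)/(ak)$, which is the claim. ∎

## 4. The (Co)sparse Signal Model on Vertex-Transitive Graphs

### 4.1 General Vertex-Transitive Graphs

A suitable coordinate exists whenever the graph is long enough.

**Lemma 4.1.** *There is an absolute constant $0<\varepsilon_0\le1/432$ such that, if $N\le\varepsilon_0kD^2$, then $G$ has a winding form of period $D/2\le T\le2D+1$.*

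*Proof.* See Appendix B.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every finite connected weighted vertex-transitive graph. Put*
$$\rho=\frac{C\log(2+W)}{ak},\qquad\xi=CW\sqrt{\Delta/a}.$$

*(i) If $N\le\varepsilon_0kD^2$, there are a circular coordinate $h$ of period $D/2\le T\le2D+1$ and a number $\kappa$ such that*
$$\Big|L^\dagger(u,v)-Q(h(u)-h(v))-\kappa\Big|\le\rho\,e^{-d(u,v)/\xi}\qquad(u,v\in V).$$

*(ii) If $N>\varepsilon_0kD^2$, then $|L^\dagger(u,v)|\le\rho\,e^{-d(u,v)/\xi}$ for all $u,v\in V$.*

*Proof.* (i) Take the winding form of Lemma 4.1. By Lemma 3.1, it has a width
$$\ell\le\frac{18N}{kT}\le36W\le36\varepsilon_0D\le\frac T6.$$
Hence Prop. 3.2 applies. By (3),
$$\gamma|h(u)-h(v)|\ge\frac\gamma2\,d(u,v)-\frac1{200}.$$
Finally, $2/\gamma\le21600\,W\sqrt{\Delta/a}$ and $\log(2\ell)\le C\log(2+W)$.

(ii) Let $1\le m\le D$. Either $\beta(m)>\varepsilon_1m^2\beta(1)$, or Thm. 2.1 gives
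$$\beta(m)\ge\frac{mN}{C_1D}\ge\frac{\varepsilon_0km^2}{C_1}.$$
So Lemma 2.2 applies with $\ell=D$ and an absolute $c_0$.

Lemma 2.1 with $n=D$ and $\psi=1$ shows that every non-zero eigenvalue $\lambda$ of $\mathbf L$ is at least $a/(2D^2)$. Thus $1/\lambda\le3/(\lambda+aD^{-2})$. Since $\mathbf L^\dagger$ is positive semi-definite with constant diagonal,
$$|L^\dagger(u,v)|\le L^\dagger(u,u)\le3\mathcal R\le\frac{C\log(2D)}{ak}.$$
As $d(u,v)\le D<W/\varepsilon_0$, the claim follows after enlarging $C$. ∎

We now state the extension of [1, Thm. 4.1].

**Theorem 4.2.** *Let $G$ be as in Thm. 4.1, with $N\le\varepsilon_0kD^2$. Suppose that either*

*(i) $\mathbf x$ lies in the analysis subspace and $\mathbf c=\mathbf{Lx}$, or*

*(ii) $\mathbf x=\mathbf L^\dagger\mathbf c$ with $\mathbf c$ supported on $\Lambda^\complement$.*

*Then the continuous function*
$$p(s)=\bar x+\sum_{v\in\Lambda^\complement}c(v)\big(Q(s-h(v))+\kappa\big)$$
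*satisfies*
$$|x(u)-p(h(u))|\le\rho\sum_{v\in\Lambda^\complement}|c(v)|\,e^{-d(u,v)/\xi}\qquad(u\in V).$$
*In case (i), $p$ is piecewise linear. In case (ii), it is piecewise quadratic, and every piece has coefficient $\sum_vc(v)/(N\sigma^2)$ in degree two. In both cases its knots lie in $h(\Lambda^\complement)$.*

*Proof.* In both cases $\mathbf x=\bar x\mathbf 1+\mathbf L^\dagger\mathbf c$, so the estimate follows from Thm. 4.1(i). The coefficient in degree two is read off from (2). It vanishes in case (i) because $\mathbf c\perp\mathbf 1$. ∎

**Remark 4.1.** In case (i) of Thm. 4.1, put $t=|h(u)-h(v)|$. The effective resistance between $u$ and $v$ is then
$$\frac{2t(T-t)}{N\sigma^2}+O(\rho).$$
This supplies a leading term for each pair of vertices, whereas [11] bounds the order of the maximum.

### 4.2 Circulant Graphs

**Corollary 4.1.** *Let $G_S$ be circulant, with $\gcd S=1$, bandwidth $M<N/2$ and $N\ge54M^2/|S|$. Put $\Theta=\sum_{s\in S}s^2d_s$. There is $\kappa'\in\mathbb R$ such that*
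$$\Big|L^\dagger(u,v)-\frac{L_C^\dagger(u,v)}{\Theta}-\kappa'\Big|\le\frac{C\log(2M/|S|)}{a|S|}\,e^{-|u-v|/\xi_S},\qquad\xi_S=4000\,\frac M{|S|}\sqrt{\frac\Theta a},$$
*where $|u-v|$ is the cyclic distance between labels. For unit weights, $\xi_S\le4000M^2/\sqrt{|S|}$.*

*Proof.* Let $\Gamma=\mathbb Z_N$ and $\omega(u,u\pm s)=\pm s/M$. Since $\gcd S=1$, this is a winding form of period $T=N/M$, with coordinate $h(u)=u/M$. We have $k=2|S|$, $\sigma^2=2\Theta/M^2$ and $\ell\le9M/|S|\le T/6$. Apply Prop. 3.2 and compare (1) with (2). ∎

**Remark 4.2.** Suppose that $1\in S$ and the weights equal one. The spectrum of $\mathbf P$ then lies in $[1,\Theta]$. Both endpoints are attained for the graphs of Prop. 5.1(iii) when $q$ divides $N$. The condition number estimate of [5] gives $\mathbf P^{-1}$ a decay length $O(M\sqrt\Theta)$. Cor. 4.1 gains a factor of order $|S|$ over this estimate and does not need $1\in S$.

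**Remark 4.3.** Some lower bound on $N$ is necessary for the label to serve as the coordinate. For odd $N$, doubling the labels turns $S=\{1,(N-1)/2\}$ into $\{1,2\}$. With unit weights, $\mathbf L^\dagger$ therefore oscillates by order $N$, while $\mathbf L_C^\dagger/\Theta$ oscillates by $O(1/N)$. Thm. 4.1 still applies, with a different coordinate.

## 5. Model Discrepancy and Optimality

### 5.1 The Distance Between the Models

The difference in degree determines how many knots an analysis signal needs in order to approximate a single synthesis atom.

**Corollary 5.1.** *In the setting of Thm. 4.1(i), put $H=T^2/(8N\sigma^2)$. For every $v\in V$ and every integer $K\ge1$,*
$$\frac H{(K+1)^2}-C\rho\;\le\;\inf_{\|\mathbf{Ly}\|_0\le K}\|\mathbf L^\dagger\mathbf e_v-\mathbf y\|_\infty\;\le\;\frac H{K^2}+C\rho.$$

*Proof.* Assume $h(v)=0$. The Lipschitz constant of $Q$ is $T/(N\sigma^2)\le3/(akW)\le C\rho$. Thm. 4.1 and Lemma 3.2(i) therefore give
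$$\langle\boldsymbol\mu_s,\mathbf L^\dagger\mathbf e_v\rangle=Q(s)+\kappa+O(\rho).$$

Let $\|\mathbf{Ly}\|_0\le K$. By Prop. 3.1, $\langle\boldsymbol\mu_s,\mathbf y\rangle$ is linear on some arc of length $T/(K+1)$ whose interior avoids $0$. Take the second difference at the endpoints and midpoint of this arc. It shows that $Q$ differs from every linear function by at least $H/(K+1)^2$ at one of these points. Since $\boldsymbol\mu_s$ is a probability vector, the lower bound follows.

For the upper bound, choose $v_0=v$ and vertices $v_j$ with $|h(v_j)-jT/K|<1$ for $1\le j<K$. These exist by Lemma 3.2(i). Put
$$\mathbf y=\mathbf L^\dagger\Big(\mathbf e_v-\frac1K\sum_{j<K}\mathbf e_{v_j}\Big)+z\mathbf 1.$$
Then $\|\mathbf{Ly}\|_0\le K$. Up to a constant and an error $O(\rho)$, the vector $\mathbf L^\dagger\mathbf e_v-\mathbf y$ consists of values of
$$\frac1K\sum_{j<K}Q(s-jT/K).$$
This function has period $T/K$ and is a parabola on each period, so its oscillation is $2H/K^2$. Choose $z$ to centre it. ∎

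For unweighted graphs of bounded valency, $H$ has order $D^2/N$. The distance then has order $D^2/(NK^2)$, provided that this quantity exceeds a sufficiently large multiple of $\log(2+W)$.

### 5.2 Optimality of the Perturbation Bounds

Here $\asymp$ denotes equality up to absolute constant factors, and $R$ is the remainder in Thm. 4.1(i) or Cor. 4.1.

**Proposition 5.1.** *Let $b\ge3$ and $m\ge1$ be integers, and let $w\ge1$.*

*(i) There is a sequence of vertex-transitive graphs with $D\to\infty$, $k\asymp m$, $W\asymp b$ and $\Delta/a\asymp mw$ for which any bound $|R(u,v)|\le\rho'e^{-d(u,v)/\xi'}$, uniform along the sequence, requires*
$$\xi'\ge\frac{b\sqrt{mw}}{2\pi}.$$

*(ii) There is a sequence of unweighted vertex-transitive graphs with $D\to\infty$, $k\asymp m$ and $W\asymp b$ for which*
$$\liminf\ \max|R|\ge\frac{\log b}{36m}.$$

*(iii) Let $S=\{1,q,2q,\dots,mq\}$ have unit weights, with $q$ sufficiently large in terms of $m$. Any bound $|R(u,v)|\le\rho'e^{-|u-v|/\xi'}$ that holds for all large $N$ requires*
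$$\xi'\ge\frac{M^2}{11\sqrt{|S|}}.$$

*Proof.* See Appendix B.

Part (iii) lies within the class of graphs considered in [1].

## 6. Conclusion

The description of the analysis and synthesis models as piecewise linear and piecewise quadratic holds on every finite connected vertex-transitive graph with $N\le\varepsilon_0kD^2$. The perturbation has amplitude $O(\log(2+W)/(ak))$ and decay length $O(W\sqrt{\Delta/a})$, and neither order can be improved in general. On the other vertex-transitive graphs, the whole MPP satisfies the same bound.

The constant $\varepsilon_0$ comes from a compactness argument, and we give no value for it. The constants in Prop. 3.2 and Cor. 4.1 are effective. We have not treated the parametric operator $\mathbf L_\alpha$ of [1].

## Appendix A

**Proof of Lemma 2.2.** The inequality for $\mathbf f$ is Cauchy–Schwarz in the inner product defined by $\mathbf L+\lambda_0\mathbf I$, where $\lambda_0=a\ell^{-2}$.

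Let $F(\lambda)$ be the fraction of eigenvalues of $\mathbf L$ that are at most $\lambda$. By transitivity, $\mathcal R$ is a normalized trace, so
$$\mathcal R=\int_0^\infty\frac{F(\lambda)}{(\lambda+\lambda_0)^2}\,d\lambda.$$

For $0<\lambda\le a/8$, put $m=\min\{\ell,\lfloor\sqrt{a/(8\lambda)}\rfloor\}$. Let $\mathbf M_m$ be the matrix that averages over balls of radius $m$. If $\mathbf f$ is a unit eigenvector with eigenvalue at most $\lambda$, Lemma 2.1 and Jensen's inequality give
$$\|\mathbf f-\mathbf M_m\mathbf f\|_2^2\le2m^2\lambda/a\le1/4.$$
Hence $\|\mathbf M_m\mathbf f\|_2\ge1/2$. The squared Frobenius norm of $\mathbf M_m$ is $N/\beta(m)$, and $m^{-2}\le32(\lambda+\lambda_0)/a$. Summing over an orthonormal set of such eigenvectors gives
$$F(\lambda)\le\frac4{\beta(m)}\le\frac{128(\lambda+\lambda_0)}{c_0ak}.$$

Next, let $\mathbf A_0$ be the unweighted adjacency matrix. We have $\mathbf L\succeq a(k\mathbf I-\mathbf A_0)$ and $\operatorname{tr}\mathbf A_0^2=Nk$. At most $4N/k$ eigenvalues of $\mathbf A_0$ can be $k/2$ or larger, so $F(ak/2)\le4/k$.

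Splitting the integral at $a/8$ and $ak/2$ gives
$$\mathcal R\le\frac{128}{c_0ak}\log\Big(1+\frac{\ell^2}8\Big)+\frac{32}{ak}+\frac2{ak}.\qquad∎$$

**Proof of Lemma 3.1.** (i) The subgroup $\Gamma_+=\{g:\epsilon(g)=1\}$ has index at most $2$. Choose an edge with $\omega(o,o')=1$. If $o'\in\Gamma_+o$, we are done.

Otherwise $\Gamma_+$ has two orbits, $V_+\ni o$ and $V_-\ni o'$. The quantity $\sum_{v\in V_-}A_{uv}\omega(u,v)$ is the same for all $u\in V_-$. Its sum over $V_-$ is zero by antisymmetry, so it vanishes. By (W2),
$$\sum_{v\in V_+}A_{o'v}\,\omega(o',v)=0.$$
The term $v=o$ is negative, so $\omega(o',o'')>0$ for some neighbour $o''\in V_+$. Use the walk $o,o',o''$ and an element $g\in\Gamma_+$ with $go=o''$.

(ii) Unroll $G$ into a graph $\tilde G$. Its vertices are the pairs $(u,t)\in V\times\mathbb R$ with $t\equiv h(u)$, and $(u,t)$ is adjacent to $(v,t+\omega(u,v))$ whenever $uv\in E$. Call $t$ the *height*. The graph $\tilde G$ is $k$-regular, and it is connected by (W4). Heights change by at most $1$ along an edge, and each half-open height interval of length $T$ contains exactly $N$ vertices.

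The map $\tilde g(u,t)=(gu,t+\tau)$ is an automorphism. It moves a lift $\tilde o$ of $o$ by at most $2$ hops. Let $\mathcal P=\{\tilde g^j\tilde o:j\in\mathbb Z\}$.

Suppose that some vertex has distance $n$ from $\mathcal P$. After applying a power of $\tilde g$, we obtain a geodesic $\tilde o=x_0,\dots,x_n$ with $d(x_i,\mathcal P)=i$. The vertices
$$\tilde g^{3j}x_{3i}\qquad(0\le3i\le n,\ j\in\mathbb Z)$$
are pairwise at least $3$ hops apart. For different $i$, compare their distances to $\mathcal P$; for equal $i$, compare their heights. Their unit balls are therefore disjoint. Counting vertices per unit height gives
$$\frac NT\ge\frac{(k+1)(\lfloor n/3\rfloor+1)}{3\tau}\ge\frac{k(n+1)}{18}.$$
Thus $\ell=1+\max_xd(x,\mathcal P)$ is finite and at most $18N/(kT)$.

To prove (3), we may assume $v=o$, by (W3) and transitivity. Lift $u$ to a vertex $x$ whose height differs from that of $\tilde o$ by $t=|h(u)-h(o)|$ in absolute value. For some $j$, we have $d(x,\tilde g^j\tilde o)\le\ell$. Comparing heights gives $|j|\le t+\ell$. Hence $d(u,o)\le\ell+2(t+\ell)$.

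Finally, take $n=\ell-1$ above and let $1\le m\le\ell$. The ball $B(\tilde o,m)$ contains the disjoint unit balls about $\tilde g^{3j}x_{3i}$ for
$$0\le3i\le(m-1)/2,\qquad0\le6j\le(m-1)/2.$$
There are at least $m^2/72$ such pairs $(i,j)$. If $T>2\ell$, this ball projects injectively into $B(o,m)$, because distinct lifts of a vertex differ in height by at least $T$. ∎

## Appendix B

**Proof of Lemma 4.1.**

*Step 1: the graph is close to a circle.* Consider a sequence of graphs with $N/(kD^2)\to0$. Since $W\ge1/3$, we have $D\to\infty$.

Fix $\delta\in(0,1)$ and put $n=\lfloor\delta D\rfloor$. Eventually $\beta(n)\le N\le\varepsilon_1n^2\beta(1)$, so Thm. 2.1 gives $N\le C_1(D/n)\beta(n)$. A maximal family of disjoint balls of radius $n$ thus eventually has at most $2C_1/\delta$ members. The concentric balls of radius $2n$ cover $V$.

By Gromov's compactness theorem [19], a subsequence of the spaces $(V,d/D)$ converges in the Gromov–Hausdorff sense to a compact geodesic space $\mathcal X$ of diameter $1$. The isometries of $\mathcal X$ act transitively, by the usual diagonal argument. For every $\delta$, the space $\mathcal X$ is covered by at most $2C_1/\delta$ closed balls of radius $2\delta$. Its one-dimensional Hausdorff measure $\mathcal H^1(\mathcal X)$ is therefore finite.

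Let $I\subset\mathcal X$ be a geodesic segment of length $1$. Suppose that a point outside $I$ has a nearest point $x$ in the interior of $I$. Three arcs that are otherwise disjoint then leave $x$. For all small $r$, the open ball of radius $r$ about $x$ has measure at least $3r$, and by transitivity so does every open ball of that radius.

There are $\lfloor1/(2r)\rfloor$ disjoint such balls centred on $I$. The $r$-neighbourhood of $I$ thus has measure at least $3/2-3r$. However, these finite measures decrease to $\mathcal H^1(I)=1$ as $r\to0$, which is a contradiction.

It follows that every point at distance less than $1/4$ from the midpoint of $I$ lies in $I$. By transitivity, $\mathcal X$ is a compact connected one-dimensional manifold without boundary. Being geodesic of diameter $1$, it is a circle of length $2$.

Consequently, we can choose $\varepsilon_0\le1/432$ so that $N\le\varepsilon_0kD^2$ implies the following. The integer $\eta=\lfloor D/100\rfloor$ is positive, and there is a map $\varphi:V\to\mathbb R/2D\mathbb Z$ with $\eta$-dense image such that
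$$\big|\,|\varphi(u)-\varphi(v)|-d(u,v)\,\big|\le\eta\qquad(u,v\in V).$$

*Step 2: an invariant winding number.* On each edge, let $\omega_0(u,v)$ be the representative of $\varphi(v)-\varphi(u)$ of least absolute value. For a closed walk $\Omega$, let $\nu(\Omega)\in\mathbb Z$ be its $\omega_0$-sum divided by $2D$. This defines a homomorphism on the integer cycle group of $G$.

Call a walk *small* if it lies in a ball of radius $10\eta$. Such a ball maps into an arc of length $22\eta<D$. The $\omega_0$-sum of a small walk is therefore the displacement between the images of its endpoints within that arc.

In particular, $\nu$ vanishes on small closed walks, and a walk of length $\eta$ has $\omega_0$-sum at most $2\eta$ in absolute value. Traverse a closed walk $\eta$ times and cut the result into pieces of length $\eta$. This gives
$$|\nu(\Omega)|\le\operatorname{length}(\Omega)/D.\tag{10}$$

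Place points $s_j$ around the circle in cyclic order, with equal spacing at most $\eta$. Choose vertices $z_j$ with $|\varphi(z_j)-s_j|\le\eta$. Consecutive $z_j$ are at most $4\eta$ hops apart. Joining them by geodesics produces a closed walk $\Omega_0$ with $\nu(\Omega_0)=1$.

For each $u$, choose $j(u)$ with $|\varphi(u)-s_{j(u)}|\le\eta$. Choose also a geodesic $P_u$ from $u$ to $z_{j(u)}$; its length is at most $3\eta$.

For an edge $uv$, we have $|s_{j(u)}-s_{j(v)}|\le4\eta$. Form a closed walk from the edge, the path $P_v$, the part of $\Omega_0$ corresponding to the short arc from $s_{j(v)}$ to $s_{j(u)}$, and the reverse of $P_u$. Each $z_j$ belonging to that arc is within $7\eta$ hops of $u$. The whole walk thus lies in $B(u,9\eta)$ and is small.

Sum these walks over the edges of any closed walk $\Omega$. The paths $P_u$ cancel, and the parts of $\Omega_0$ add up to an integer multiple of $\Omega_0$. Hence $\Omega$ is a sum of small closed walks and a multiple of $\Omega_0$.

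The kernel of $\nu$ is therefore exactly the subgroup generated by small closed walks. This subgroup is $\Gamma$-invariant, and the quotient by it is $\mathbb Z$. So $\nu\circ g=\pm\nu$ for every $g\in\Gamma$.

*Step 3: the harmonic representative.* There is a unique antisymmetric $\omega_1$ that satisfies (W2) and has closed-walk sums $\nu$. For existence, subtract from $\omega_0/(2D)$ the gradient of a solution of the corresponding Laplace equation. That equation is solvable because its right-hand side sums to zero by antisymmetry. For uniqueness, the difference of two solutions is the gradient of a harmonic function, and so vanishes.

Uniqueness and Step 2 imply (W3). With $T=1/\max|\omega_1|$, the form $\omega=T\omega_1$ is thus a winding form of period $T$.

Take $g$ from Lemma 3.1(i), and let $m$ be its order. Concatenating the images of the walk in that lemma under the powers of $g$ gives a closed walk of length at most $2m$ and $\omega$-sum at least $m$. By (10), $m/T\le2m/D$, so $T\ge D/2$.

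Finally, a closed walk with $\omega$-sum $T$ has $1/2$-dense image under $h$. Hence $D\ge T/2-1/2$. ∎

**Proof of Proposition 5.1.** For (i) and (ii), use the vertex set $\mathbb Z_n\times\mathbb Z_b\times\mathbb Z_m$, with $n\to\infty$. In both cases, join $(x,y,z)$ to $(x,y\pm1,z)$ with weight $1$.

- For (i), also join $(x,y,z)$ to $(x\pm1,y,z')$ for all $z'$, with weight $w$. Put $J=mw$.
- For (ii), also join $(x,y,z)$ to $(x\pm1,y,z)$ and to $(x,y,z')$ for all $z'\ne z$, with weight $1$. Put $J=1$.

The valencies are $2m+2$ and $m+3$, respectively, and $D=n/2+O(b)$. The stated orders of $k$, $W$ and $\Delta/a$ follow, and $N\le\varepsilon_0kD^2$ for large $n$.

In both graphs, the cycle group is generated by closed walks of length at most $\max\{b,4\}$ and one cycle around $\mathbb Z_n$. For large $n$, a winding form with $T\ge D/2$ sums to zero along the short walks. By uniqueness of harmonic representatives, it is the increment of $x$, up to sign. Thus $h$ depends only on $x$.

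For $1\le j<b$, put
$$\widehat R_j(x)=\frac1{bm}\sum_{y,z}R((x,y,z),0)\,e^{-2\pi ijy/b}.$$
The polynomial part of (5) does not contribute to this sum, so
$$J\big(2\widehat R_j(x)-\widehat R_j(x+1)-\widehat R_j(x-1)\big)+4\sin^2(\pi j/b)\,\widehat R_j(x)=\frac{\delta_{x,0}}{bm}.$$
Define $t_j>0$ by $\sqrt J\sinh(t_j/2)=\sin(\pi j/b)$. Solving the recurrence on $\mathbb Z_n$ gives, for each fixed integer $x$,
$$\widehat R_j(x)\longrightarrow\frac{e^{-t_j|x|}}{2bmJ\sinh t_j}\qquad(n\to\infty).$$

(i) The assumed bound gives $|\widehat R_1(x)|\le\rho'e^{-|x|/\xi'}$. Hence $\xi'\ge1/t_1\ge b\sqrt{mw}/(2\pi)$.

(ii) By Fourier inversion, $\sum_{j=1}^{b-1}\widehat R_j(0)$ is a difference of two averages of $R$. It is therefore at most $2\max|R|$. Since $\sinh t_j\le2\sqrt2\,\pi j/b$, its limit is at least
$$\sum_{j=1}^{b-1}\frac1{4\sqrt2\,\pi mj}\ge\frac{\log b}{18m}.$$

(iii) Put $l(\theta)=\sum_{s\in S}(2-2\cos s\theta)$. At every non-zero frequency $\theta\in(2\pi/N)\mathbb Z$ modulo $2\pi$, the Fourier transform of $R(\cdot,0)$ equals
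$$\frac1{l(\theta)}-\frac1{\Theta(2-2\cos\theta)}.$$
Under the assumed bound, a subsequence of $R(\cdot,0)$ converges in $\ell^1(\mathbb Z)$ as $N\to\infty$. The Fourier transform of the limit agrees with this expression and is analytic for $|\operatorname{Im}\theta|<1/\xi'$. So $l$ has no non-real zero in that strip.

As $q\to\infty$, we have, locally uniformly in $\zeta$,
$$q^2\,l\Big(\frac{2\pi}q+\frac\zeta{q^2}\Big)\longrightarrow4\pi^2+\zeta^2\sum_{j=1}^mj^2.$$
By Hurwitz's theorem, $l$ has a zero with imaginary part
$$(2\pi+o(1))\,q^{-2}\Big(\sum_{j=1}^mj^2\Big)^{-1/2}.$$
Since $\sum_{j\le m}j^2\ge m^3/3$ and $M=mq$, we obtain $\xi'\ge(1-o(1))M^2/(2\pi\sqrt{3m})$. The claim follows from $2\pi\sqrt3<11$ and $m\le|S|$. ∎
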